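# Autoregression Depth of Growing Order

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study autoregression depth when the order $p$ grows with the sample size $n$. For causal autoregressions whose innovations are independent, with zero medians and uniformly bounded densities, we prove a finite-sample inequality that puts the depth of the true parameter within a multiple of $\sqrt{p/n}$ of $1/2$. The multiple depends only logarithmically on the size of the data and of the coefficients. When second moments, densities and the coefficient norm stay bounded, this depth tends to $1/2$ if and only if $p=o(n)$. Uniform consistency of the depth function needs more data: for a fixed causal Gaussian autoregression, it holds if and only if $p\log p=o(n)$. Finally, the depth test of randomness becomes distribution-free to first order. For i.i.d. observations with zero median, bounded density and finite variance, and for $p\to\infty$ with $p^2=o(n)$, its statistic is $1/2-(c_*+o_P(1))\sqrt{p/n}$, where $c_*\approx1.091$ is explicit.

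*AMS subject classifications:* Primary 62M10; secondary 62G10, 62G35.

*Keywords and phrases:* Autoregression, High dimension, Statistical depth, Tests of randomness, Vapnik–Chervonenkis inequality.

## 1. Introduction

A depth function ranks the values of a parameter by how well they agree with a distribution. The idea started with location [24] and was extended to regression [20] and to general models [15]. Paindaveine and Van Bever [17] carried it over to time series. Given observations $Z_{1-p},\dots,Z_n$, put $X_t:=(Z_{t-1},\dots,Z_{t-p})'$. The *autoregression depth* of $\phi\in\mathbb R^p$ is
$$
ARD_p(\phi,P_n):=\inf_{u\in\mathcal S^{p-1}}\frac1n\sum_{t=1}^n\mathbb I[(Z_t-\phi'X_t)\,u'X_t\ge0],
$$
where $\mathcal S^{p-1}$ is the unit sphere. For a stationary process, replacing the average by a probability gives $ARD_p(\phi,P)$.

For fixed $p$, [17] proves that the true parameter of a causal autoregression is the only value with population depth $1/2$. It also proves, using [1], that the sample depth is uniformly consistent, and it proposes $T_n:=ARD_p(0,P_n)$ as a generalized runs statistic (see [10]) for testing randomness. Two matters are left open for $p\ge2$: the behaviour of the deepest value beyond consistency, and rejection rules for $T_n$, whose null law depends on the innovation density.

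For independent data, the Vapnik–Chervonenkis inequality gives a uniform error of order $\sqrt{p/n}$, on which the minimax theory of depth is built [6, 11]. In an autoregression, however, the $np$ regressor entries are made of only about $n+p$ numbers, and each response reappears in $p$ regressors. The usual tools handle this poorly. Splitting white noise into $p+1$ subsequences of independent windows gives an error $p/\sqrt n$, which is useless once $p\ge\sqrt n$. Uniform martingale laws for arbitrary predictable regressors fail for halfspaces [18]. Results on structured random matrices, such as [8, 13], treat quadratic or Lipschitz functionals of light-tailed variables and lose powers of a logarithm. The dependence does have an effect: in the simulations of [22], a linear threshold rule stores fewer bits of a random sequence than of independent patterns.

We obtain three main results.

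1. For causal models with independent, median-zero innovations having bounded densities, the depth of the true parameter obeys a $\sqrt{p/n}$ inequality for all $p$ and $n$. Its constant is logarithmic in the size of the data and coefficients, and no mixing rate appears. If the densities are also bounded below near zero, all deep parameter values have a median prediction error of the same order.
2. For a fixed causal Gaussian autoregression, the uniform consistency theorem of [17] remains true, in probability, exactly when $p\log p=o(n)$. The first result therefore cannot be derived from uniform consistency.
3. For i.i.d. data with zero median, bounded density and finite variance, $\sqrt{n/p}\,(1/2-T_n)$ tends to a universal constant when $p\to\infty$ and $p^2=o(n)$.

The main new idea is to normalize a direction $u$, viewed as a filter, by the logarithmic integral in Kolmogorov's prediction formula instead of by its norm. This one quantity controls both the number of essentially different filters and the probability that a filtered series is often close to zero.

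Section 2 proves the basic inequality and Section 3 applies it to estimation. Section 4 deals with uniform consistency and Section 5 with tests of randomness. Section 6 lists what remains open. Throughout, $C$ denotes an absolute constant that may change from line to line, and letter subscripts indicate dependence on parameters.

## 2. Depth of the true parameter

We work under the following assumption.

**(A)** The polynomial $\Phi(z)=1-\sum_{j=1}^p\phi_{0j}z^j$ has no zero in the closed unit disc, and $Z_t=\sum_{j\ge0}\psi_j\varepsilon_{t-j}$, where $\sum_j\psi_jz^j=1/\Phi(z)$ and the series converges almost surely. The $\varepsilon_t$ are independent, have median zero, and have densities bounded by $b$.

The innovations need not be identically distributed. For $R\ge1$, let
$$
\mathcal E_R:=\Big\{b^2\sum_{t=1-p}^{n-1}Z_t^2\le nR^2\Big\},\qquad L:=3+\log(2+\|\phi_0\|^2)+\log R .
$$

**Theorem 2.1.** *Under (A), for all $n,p\ge1$, $R\ge1$ and $x\ge0$,*
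$$
P\Big[\mathcal E_R\cap\Big\{ARD_p(\phi_0,P_n)<\frac12-C\sqrt{\frac{pL+x}{n}}\Big\}\Big]\le e^{-x}.
$$

**Corollary 2.1.** *Consider a sequence of models satisfying (A) in which $\|\phi_0\|$ and $b^2\sup_t\mathrm E[Z_t^2]$ stay bounded. Then $ARD_p(\phi_0,P_n)\to1/2$ in probability if and only if $p/n\to0$. In that case the difference is $O_P(\sqrt{p/n})$.*

Heavy tails cost only a logarithm. For a fixed autoregression with Cauchy innovations and $p\le n$, taking $R=n$ gives the rate $\sqrt{p\log n/n}$.

Depth is unchanged when the series is rescaled, so we take $b=1$ in the proofs of Sections 2 and 3. Put
$$
y_t:=\mathrm{Sign}(\varepsilon_t),\qquad s_t(u):=\mathrm{Sign}(u'X_t),\qquad S(u):=\sum_{t=1}^ny_ts_t(u).
$$
Almost surely, no $\varepsilon_t$ or $X_t$ vanishes. Then $S(u)$ is the average of $S(u\pm w)$ for a small generic $w$, so the extremes of $S$ are attained where no $s_t$ vanishes. Also, $S$ is odd, and $\mathbb I[y_ts_t\ge0]\ge(1+y_ts_t)/2$ with equality when $s_t\ne0$. Hence
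$$
ARD_p(\phi_0,P_n)=\frac12-\frac1{2n}\max_uS(u).\tag{2.1}
$$

Identify $u\in\mathbb R^p$ with the polynomial $u(z)=\sum_{j=1}^pu_jz^j$. For a function $g$ on the unit circle, let $\|g\|_{\mathbb T}$ be its supremum norm and let
$$
\Lambda(g):=\frac1{2\pi}\int_0^{2\pi}\log\big(1+|g(e^{i\theta})|^2\big)\,d\theta .
$$
Jensen's inequality gives $\Lambda(\Phi)\le\log(2+\|\phi_0\|^2)$. Parseval's identity gives
$$
\sum_{t=1}^n(u'X_t)^2\le nR^2\|u\|_{\mathbb T}^2\quad\text{on }\mathcal E_R.\tag{2.2}
$$

Three lemmas prepare the proof of Theorem 2.1. The first uses the following result of [14], which sharpens [21]. If $\zeta$ has independent coordinates with densities at most one, and $A$ is a matrix with $k$ rows and rank $k$, then
$$
A\zeta\ \text{ has a density bounded by }\ 2^{k/2}\det(AA')^{-1/2}.\tag{2.3}
$$

**Lemma 2.1.** *For every $u\in\mathbb R^p$ and every set $I$ of $k$ times,*
$$
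P\big[|u'X_t|\le1\text{ for all }t\in I\big]\le(3\sqrt2)^k\,e^{-k\{\Lambda(u)-\Lambda(\Phi)\}/2}.
$$

*Proof.* We have $u'X_t=\sum_jg_j\varepsilon_{t-j}$ with $g=u/\Phi$. Let the $U_t$ be uniform on $[-1/2,1/2]$, independent of each other and of the process, and put $Y:=(u'X_t+U_t)_{t\in I}$. Conditionally on $(\varepsilon_s)_{s<-N}$, the vector $Y$ is a translate of some $A_N\zeta$ as in (2.3).

As $N\to\infty$, $A_NA_N'$ tends to the covariance matrix $\Sigma$, at the times in $I$, of a stationary Gaussian process with spectral density $(1+|g|^2)/(2\pi)$. Now $\det\Sigma$ is a product of $k$ conditional variances given earlier values. Each is at least the prediction variance given the whole past, which is $e^{\Lambda(g)}$ by Kolmogorov's formula [3, §5.8]. Therefore
$$
P\big[Y\in[-3/2,3/2]^k\big]\le3^k2^{k/2}e^{-k\Lambda(g)/2}.
$$
The event of the lemma is contained in this one. Finally, $(1+|g|^2)(1+|\Phi|^2)\ge1+|u|^2$, so $\Lambda(g)\ge\Lambda(u)-\Lambda(\Phi)$. □

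A sublevel set of $\Lambda$ contains polynomials of very large norm, but its entropy is still linear in $p$. A related fact, on the volume of sublevel sets of Mahler's measure, is in [9].

**Lemma 2.2.** *There is an absolute constant $C_1\ge1$ such that, for $K\ge1$ and $0<\eta\le1$, every subset of $\{u\in\mathbb R^p:\Lambda(u)\le K\}$ contains an $\eta$-net for $\|\cdot\|_{\mathbb T}$ with at most $\exp[C_1p\{K+\log(1/\eta)\}]$ elements.*

*Proof.* Let $m=8p$ and let $\omega_1,\dots,\omega_m$ be the $m$th roots of unity. Bernstein's inequality for the derivative of a polynomial gives $\|u\|_{\mathbb T}\le\max_j|u(\omega_j)|+(\pi p/m)\|u\|_{\mathbb T}$. Thus $\|u\|_{\mathbb T}\le2\max_j|u(\omega_j)|$.

Suppose that $\Lambda(u)\le K$. The function $w=\log(1+|u|^2)$ is nonnegative and subharmonic, so its mean on a centred circle of radius $r\le1$ is at most $K$. Applying this to $z^pu(1/z)$ shows that the mean of $w$ at radius $r>1$ is at most $K+2p\log r$. The discs of radius $1/m$ about the $\omega_j$ are disjoint and lie in the annulus $||z|-1|\le1/m$, which has area $4\pi/m$. The sub-mean-value inequality on these discs yields
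$$
\sum_{j=1}^m\log(1+|u(\omega_j)|^2)\le4m(K+1).
$$

Round the real and imaginary parts of each $u(\omega_j)$ towards zero to get a point $z_j$ of the lattice $(\eta/6)\mathbb Z[i]$. Two polynomials with the same $(z_j)$ are within $4\sqrt2\,\eta/6<\eta$ in $\|\cdot\|_{\mathbb T}$. The $z_j$ also satisfy the last display, so the number of possible vectors $(z_j)$ is at most
$$
e^{8m(K+1)}\Big(\sum_{z\in(\eta/6)\mathbb Z[i]}(1+|z|^2)^{-2}\Big)^m\le e^{8m(K+1)}(C/\eta^2)^m .
$$
Keep one element of the subset for each vector that occurs. □

Write $K_k:=4\{L+\log(n/k)\}$ for $1\le k\le n$. Since $\binom nk\le(en/k)^k$ and $\log(3\sqrt2e)<3$, Lemma 2.1 shows that
$$
\Lambda(u)=K_k\quad\Longrightarrow\quad P\big[|u'X_t|\le1\text{ for at least }k\text{ times }t\in\{1,\dots,n\}\big]\le e^{-kK_k/4}.\tag{2.4}
$$
This exponent and the entropy in Lemma 2.2 are both linear in $K_k$, so the former dominates as soon as $k$ is a large multiple of $p$.

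**Lemma 2.3.** *Let $16C_1p\le k\le n$. There is a deterministic set $\mathcal N_k\subset\mathbb R^p\setminus\{0\}$ with $\log|\mathcal N_k|\le2C_1pK_k$ for which the following holds on $\mathcal E_R$, outside an event of probability at most $e^{-3k/2}$. For every $u\ne0$, some $\bar u\in\mathcal N_k$ satisfies $s_t(u)=s_t(\bar u)\ne0$ for all but at most $2k$ times $t$.*

*Proof.* Let $\mathcal N_k$ be the net of $\{\Lambda=K_k\}$ given by Lemma 2.2 with $\eta=\sqrt{k/n}/R$. Its size is as stated because $\log(1/\eta)\le K_k$. By (2.4), outside an event of probability at most $e^{-kK_k/8}\le e^{-3k/2}$, every $\bar u\in\mathcal N_k$ has $|\bar u'X_t|\le1$ at fewer than $k$ times.

Given $u\neq0$, multiply it by a positive number so that $\Lambda(u)=K_k$, and take $\bar u$ within $\eta$ of it. By (2.2), $|(u-\bar u)'X_t|>1$ at no more than $k$ times. At all remaining times the two signs agree and are nonzero. □

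*Proof of Theorem 2.1.* Let $k_0=\lceil16C_1p+x\rceil$. If $k_0>n$, the claim is trivial for $C$ large. Otherwise put $k_j=2^jk_0$, define $J$ by $k_J\le n<k_{J+1}$, and set $\mathcal N_{k_{J+1}}=\{0\}$. The exceptional events of Lemma 2.3 for $k_0,\dots,k_J$ have total probability at most $e^{-x}/2$.

For fixed $u$ and $v$, the variables $d_t=s_t(u)-s_t(v)$ are predictable, and $y_t$ is a fair sign independent of the past. Thus $\exp(\theta\sum y_td_t-\theta^2\sum d_t^2/2)$ is a supermartingale for every $\theta$, which gives
$$
P\Big[S(u)-S(v)>\sqrt{2Vh},\ \ \textstyle\sum_td_t^2\le V\Big]\le e^{-h}.
$$
Apply this to all pairs in $\mathcal N_{k_j}\times\mathcal N_{k_{j+1}}$, $0\le j\le J$, with $V=24k_j$ and $h=h_j:=C(pL+x)(J-j+1)$. As $\log(n/k_j)\le J-j+1$, these events also have total probability at most $e^{-x}/2$ for $C$ large.

Work on $\mathcal E_R$ outside all the exceptional events. For $u\ne0$, let $u_j\in\mathcal N_{k_j}$ be its approximant, with $u_{J+1}=0$. Then $S(u)\le S(u_0)+4k_0$. The signs of $u_j$ and $u_{j+1}$ differ at no more than $6k_j$ times, so $S(u_j)-S(u_{j+1})\le\sqrt{48k_jh_j}$. Summing over $j<i$ gives, for $0\le i\le J+1$,
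$$
\max_uS(u)\le\max_{u\in\mathcal N_{k_i}}S(u)+C\sqrt{k_i\,(pL+x)(J-i+2)}.\tag{2.5}
$$
For $i=J+1$ this reads $\max S\le C\sqrt{n(pL+x)}$, and (2.1) concludes. □

*Proof of Corollary 2.1.* If $p/n\to0$, Markov's inequality makes $P[\mathcal E_R^c]$ uniformly small for large fixed $R$, and Theorem 2.1 applies.

Conversely, let $k=\min(p,n)$. The determinant of $(X_1,\dots,X_p)$ is a nonzero polynomial in variables that have a joint density. So $X_1,\dots,X_k$ are almost surely linearly independent. Using only the process up to time $k$, choose $u$ with $u'X_t=y_t$ for $t\le k$. The later terms of $S(u)$ are bounded martingale differences, whence $S(u)=k+O_P(\sqrt n)$. By (2.1), convergence to $1/2$ forces $k/n\to0$. □

## 3. Depth regions and the deepest value

Theorem 2.1 says that a depth region of level slightly below $1/2$ contains $\phi_0$. The next result says that this region is small.

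**Theorem 3.1.** *There is an absolute constant $C_2$ with the following property. Assume (A), let $R\ge1$ and $x,\Delta\ge0$, and suppose that every innovation density is at least $a>0$ on $[-r,r]$, where*
$$
ar\ge C_2\big\{\Delta+\sqrt{(pL+x)/n}\big\}.
$$
*Then, with probability at least $P[\mathcal E_R]-3e^{-x}$, every $\phi$ with $ARD_p(\phi,P_n)\ge1/2-\Delta$ satisfies $|(\phi-\phi_0)'X_t|\le2r$ for at least half of the times $t\in\{1,\dots,n\}$.*

*Proof.* Put $\omega=\sqrt{n(pL+x)}$. Since $ar\le1/2$, we have $pL+x\le\omega\le n/(2C_2)$.

For $h=\phi-\phi_0\ne0$, let $N(h)$ count the times at which $\varepsilon_t$ lies strictly between $0$ and $h'X_t$. On the event used in the proof of Theorem 2.1, $h'X_t$ vanishes at most $2k_0$ times. Taking the direction of $h$ in the definition of depth gives
$$
n\,ARD_p(\phi,P_n)\le\tfrac12\{n+S(h)\}+2k_0-N(h).
$$
Hence every $\phi$ of depth at least $1/2-\Delta$ satisfies
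$$
N(h)\le n\Delta+C\omega.\tag{3.1}
$$

Let $K=K_{\lceil n/2\rceil}$ and $\eta=\sqrt{p/n}/(2R)$. Let $\mathcal N$ be the union of $\eta$-nets of $\{\Lambda=K\}$ and of $\{\Lambda<K\}$. By Lemma 2.2, $\log|\mathcal N|\le Cp\{L+\log(n/p)\}\le C\omega$. For $\bar u\in\mathcal N$, define
$$
M(\bar u):=\#\{t:|\bar u'X_t|>1\},\qquad N'(\bar u):=\#\{t:|\bar u'X_t|>1,\ 0<\varepsilon_ts_t(\bar u)<r/2\}.
$$
By (2.4), outside an event of probability at most $|\mathcal N|e^{-n}\le e^{-x}$, every net point with $\Lambda(\bar u)=K$ has $M(\bar u)\ge n/2$.

Given the past, a time counted in $M$ is counted in $N'$ with probability at least $ar/2$. Thus $\mathrm E\exp(arM/4-N')\le1$. Outside a further event of probability at most $|\mathcal N|e^{-arn/32}\le e^{-x}$, every net point with $M(\bar u)\ge n/4$ therefore has $N'(\bar u)\ge arn/32$.

Suppose now that $|h'X_t|>2r$ at more than $n/2$ times. Put $u=\theta h/r$, where $\theta=1$ if $\Lambda(h/r)<K$, and otherwise $\theta\in(0,1]$ is such that $\Lambda(u)=K$. Take its approximant $\bar u$ in the corresponding net. By (2.2), $|(u-\bar u)'X_t|\le1/2$ for all but $p$ times. In both cases we get $M(\bar u)\ge n/2-p\ge n/4$.

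Apart from those $p$ times, every time counted in $N'(\bar u)$ is counted in $N(h)$. So $N(h)\ge arn/32-p$, which contradicts (3.1) when $C_2$ is large. □

The conclusion is robust. Suppose that a fraction $\epsilon$ of the pairs $(Z_t,X_t)$ is replaced arbitrarily, and let $\hat\phi_n$ maximize the resulting depth. (One corrupted observation affects up to $p+1$ pairs.) The uncorrupted depth of $\hat\phi_n$ is at least $ARD_p(\phi_0,P_n)-2\epsilon$. In the setting of Corollary 2.1, with densities uniformly bounded below on a fixed neighbourhood of zero and with $p/n\to0$ and $\epsilon\to0$, we obtain
$$
\operatorname*{med}_{1\le t\le n}|(\hat\phi_n-\phi_0)'X_t|=O_P\big(\sqrt{p/n}+\epsilon\big),\tag{3.2}
$$
where med denotes the lower median.

## 4. Uniform consistency in the Gaussian case

For independent regression data, $p=o(n)$ makes the entire depth function consistent. This fails for autoregressions, even for Gaussian white noise.

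**Theorem 4.1.** *Let $\{Z_t\}$ be a fixed causal autoregression of order $p_0\ge0$ with i.i.d. centred Gaussian innovations, and let $p=p_n\ge1$. Then*
$$
\sup_{\phi\in\mathbb R^p}|ARD_p(\phi,P_n)-ARD_p(\phi,P)|\to0
$$
*in probability if and only if $p\log p/n\to0$.*

Sufficiency rests on the lemma below. A bound of this type for randomized Hadamard transforms, with a higher power of the logarithm, is due to [8]. To get the first power we use Talagrand's inequality [23]: if $\mu$ is absolutely continuous and $\gamma$ is standard Gaussian, the increasing triangular map $\tau$ sending $\mu$ to $\gamma$ satisfies $\int\|\tau(x)-x\|^2d\mu\le2\,\mathrm{KL}(\mu\|\gamma)$.

**Lemma 4.1.** *Let $\varepsilon$ be a standard Gaussian vector made of $B$ blocks of length $m\ge2$. For $g\in\mathbb R^m$, let $g\circledast\varepsilon$ be obtained by circular convolution of each block with $g$. Then, for $\rho\ge1$,*
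$$
\mathrm E\sup_{\|g\|\le\rho}\Big|\frac1{mB}\sum_{t=1}^{mB}e^{i(g\circledast\varepsilon)_t}-e^{-\|g\|^2/2}\Big|\le C_\rho\Big(\sqrt{\frac{\log m}B}+\frac1m\Big).
$$

*Proof.* For $0\le j\le m/2$, let $E_j\subset\mathbb R^{mB}$ consist of the vectors that are sinusoids of frequency $2\pi j/m$ in each block. These spaces form an orthogonal decomposition. On $E_j$, convolution with $g$ is $|c_j|$ times an isometry and is determined by $c_j=\sum_kg_ke^{2\pi ijk/m}$. Rounding the real and imaginary parts of the $c_j$ towards zero, to multiples of $1/m$, costs at most $C_\rho/m$. We may thus restrict $g$ to a finite set. From now on, $g$ is the random maximizer in that set.

Rank the indices $j$ by decreasing $|c_j|$, breaking ties by index. Layer $\ell\ge0$ consists of the ranks in $[2^\ell,2^{\ell+1})$. Let $V_\ell$ be the sum of its spaces $E_j$, let $\Xi_\ell$ be the projection of $\varepsilon$ on $V_\ell$, and let $a_\ell$ be its largest $|c_j|$. By monotonicity,
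$$
\sum_\ell2^\ell a_\ell^2\le2\sum_j|c_j|^2\le2m\rho^2.\tag{4.1}
$$
Let $U_\ell$ be the ranked list of the pairs $(j,c_j)$ in layers $0,\dots,\ell$. It has at most $N_\ell=\exp(C_\rho2^\ell\log m)$ possible values. Let $\pi_\ell$ be the probability of the value that it takes.

Given $U_\ell$, the vector $(\Xi_0,\dots,\Xi_\ell)$ has density at most $1/\pi_\ell$ with respect to the standard Gaussian law on $V_0\oplus\dots\oplus V_\ell$. Put $\mathcal G_\ell=\sigma(U_\ell,\Xi_0,\dots,\Xi_{\ell-1})$. Apply Talagrand's inequality to the law of $\Xi_\ell$ given $\mathcal G_\ell$, and then the chain rule for relative entropy. This gives a $\mathcal G_{\ell+1}$-measurable vector $\Xi'_\ell$ that is standard Gaussian on $V_\ell$ given $\mathcal G_\ell$ and satisfies
$$
\mathrm E\big[\|\Xi_\ell-\Xi_\ell'\|^2\,\big|\,U_\ell\big]\le2\log(1/\pi_\ell)\le2\log N_\ell+\frac2{N_\ell\pi_\ell}.
$$
Let $v=\sum_\ell g\circledast\Xi'_\ell$. We have $\mathrm E[1/\pi_\ell]\le N_\ell$ and $a_\ell^2\le2^{1-\ell}m\rho^2$. The orthogonality of the layers and (4.1) then give
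$$
\frac1{mB}\,\mathrm E\|g\circledast\varepsilon-v\|^2\le C_\rho\frac{\log m}B .
$$
It therefore suffices to prove the bound with $v$ in place of $g\circledast\varepsilon$.

Given $\mathcal G_\ell$, all coordinates of $g\circledast\Xi'_\ell$ are centred Gaussian with a common variance $\sigma_\ell^2$, and $\sum_\ell\sigma_\ell^2=\|g\|^2$. Hence
$$
M_\ell:=\frac1{mB}\sum_t\exp\sum_{k\le\ell}\big\{i(g\circledast\Xi'_k)_t+\sigma_k^2/2\big\}
$$
is a martingale with $M_{-1}=1$. As a function of $\Xi'_\ell$, $M_\ell$ has Lipschitz constant at most $e^{\rho^2/2}a_\ell/\sqrt{mB}$. By the Gaussian Poincaré inequality and (4.1), the final value $M$ satisfies $\mathrm E|M-1|^2\le C_\rho/B$. This proves the lemma. □

*Proof of Theorem 4.1.* We may take the innovation variance to be one.

*Sufficiency.* Put $W_t=(Z_t,X_t')'$. We first show that, for each $\rho$,
$$
\sup_{w:\ \mathrm{Var}(w'W_t)\le\rho^2}\Big|\frac1n\sum_{t=1}^ne^{iw'W_t}-\mathrm E\,e^{iw'W_1}\Big|\to0\quad\text{in probability.}\tag{4.2}
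$$
These $w$ have bounded norm, because the spectral density is bounded below. Choose $m$ with $p/m\to0$ and $m\log m/n\to0$, and truncate the moving average representation of $Z_t$ at lag $\sqrt m$. The $\psi_j$ decay geometrically, so the change in $W_t$ tends to zero in $L^2$. After truncation, $w'W_t$ is a filter of the innovations with bounded norm and length $o(m)$. On $B=\lfloor n/m\rfloor$ consecutive blocks, ordinary and circular convolution agree at all but $o(n)$ times. Lemma 4.1 now gives (4.2).

Any subsequence has a further subsequence along which (4.2) holds almost surely for all integers $\rho$. Fix such an outcome and any sequence $(\phi_n,u_n)$. The pair $(Z_t-\phi_n'X_t,u_n'X_t)$ is an invertible linear image of a pair $(w_{1n}'W_t,w_{2n}'W_t)$ with identity population covariance. By (4.2) and Lévy's theorem, the empirical law of the latter converges weakly to the standard bivariate normal law. Weak convergence to a law with a density is uniform over convex sets [19]. The event in the definition of depth is a union of two convex cones meeting at the origin, so its frequency and probability differ by $o(1)$. As $(\phi_n,u_n)$ was arbitrary, the claim follows.

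*Necessity.* Suppose that $n\le Ap\log p$ along a subsequence, for some constant $A$. Then $d:=p-p_0\to\infty$ along it. For $1\le j<d/2$, put
$$
v_t^j:=\sqrt{2/d}\,\sum_{k=1}^d\cos(2\pi jk/d)\,\varepsilon_{t-k}.
$$
This is a linear function of $X_t$ with variance one, so some parameter $\phi^j$ has residual $\varepsilon_t-v^j_t$. The smallest correlation of this residual with any $u'X_t$ is $-1/\sqrt2$. Consequently,
$$
ARD_p(\phi^j,P)=\frac14,\qquad ARD_p(\phi^j,P_n)\le D_j:=\frac1n\sum_{t=1}^n\mathbb I[(\varepsilon_t-v_t^j)v_t^j\ge0].
$$

Cover the times $1-d,\dots,n$ by $B\le n/d+2$ consecutive blocks of length $2d$, starting at $1-d$. Let $\Pi_j$ be the projection on the $2B$-dimensional space of blockwise sinusoids of frequency $2\pi j/d$. For $\delta\in(0,1)$, let $Q_j$ be the law $N(0,I+\delta\Pi_j)$ for the innovations in these blocks.

Under $Q_j$, we have $\mathrm{Var}(\varepsilon_t)=1+\delta/d$, $|\mathrm{Cov}(\varepsilon_t,v_t^j)|\le d^{-1/2}$ and $1\le\mathrm{Var}(v_t^j)\le2$. Moreover, $\mathrm{Var}(v^j_t)\ge1+\delta/2$ when $t$ is in the second half of a block, which is so for at least half of $1,\dots,n$. The $t$th event in $D_j$ has $Q_j$-probability
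$$
\frac12-\frac1\pi\arctan\sqrt{\mathrm{Var}(v_t^j)}+o(1),
$$
uniformly in $t$ and $j$. So $\mathrm E_{Q_j}[D_j]\le1/4-2c$ for large $n$, with $c=c(\delta)>0$. Markov's inequality gives $Q_j[D_j\le1/4-c]\ge4c$.

The $\Pi_j$ are mutually orthogonal, so the likelihood ratios $dQ_j/dP$ are independent under $P$. They have mean one and second moment $(1-\delta^2)^{-B}$, which is at most $\sqrt d$ for large $n$ if $\delta=\delta(A)$ is small. Their average thus has variance $O(d^{-1/2})$, and the total variation distance between $P$ and the average of the $Q_j$ tends to zero. Hence $\liminf P[\min_jD_j\le1/4-c]\ge4c$ along the subsequence, which rules out uniform consistency. □

When $p\log p=o(n)$, the sufficiency proof also shows that, with probability tending to one, $\operatorname{med}_t|h'X_t|\ge\frac12\sqrt{\mathrm{Var}(h'X_t)}$ for all $h$. In this Gaussian setting, with $p\ge p_0$, (3.2) therefore becomes $\|\hat\phi_n-\phi_0\|=O_P(\sqrt{p/n}+\epsilon)$.

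## 5. Testing for randomness

We now take $\phi_0=0$ and identify the constant in the $\sqrt{p/n}$ rate.

**Theorem 5.1.** *Let the $Z_t$ be i.i.d. with a fixed law having median zero, a bounded density and a finite variance. If $p\to\infty$ and $p^2/n\to0$, then, in probability,*
$$
\sqrt{\frac np}\Big(\frac12-T_n\Big)\to c_*:=\frac1{\sqrt{2\pi}}\Big(1+\int_{1/\sqrt2}^1\frac{q^{1/2}}{(1-q^2)^{3/4}}\,dq\Big)\approx1.091 .
$$

Neither symmetry nor a zero mean is required. For every law in this class, the rule that rejects when $T_n<1/2-c\sqrt{p/n}$ has limiting size zero if $c>c_*$ and one if $c<c_*$. Theorem 3.1, applied to $\phi=0$, bounds its power from below under autoregressive alternatives.

Call a sequence of deterministic finite sets $\mathcal N\subset\mathcal S^{p-1}$ *small* if $\log|\mathcal N|=O(p)$. Let $G$ and $H$ be centred Gaussian processes on $\mathcal S^{p-1}$ with
$$
\mathrm E[G_uG_v]=\mathrm E[s_1(u)s_1(v)],\qquad\mathrm E[H_uH_v]=\xi(u'v),\qquad\xi(q):=\tfrac2\pi\arcsin q .
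$$
We compare $S$ with $G$, and then $G$ with $H$. The first step adapts Lindeberg's method with a smooth maximum [5] to overlapping windows.

**Lemma 5.1.** *Under the assumptions of Theorem 5.1, for small $\mathcal N$,*
$$
(np)^{-1/2}\max_{\mathcal N}S-p^{-1/2}\,\mathrm E\max_{\mathcal N}G\to0\quad\text{in probability.}
$$

*Proof.* Fix $\beta\ge1$ and a bounded function $\chi$ with three bounded continuous derivatives. Put $\lambda=\beta\sqrt{p/n}$. For $x\in\mathbb R^{\mathcal N}$, let
$$
\Theta(x):=\chi\Big(\frac1{\beta p}\log\sum_{u\in\mathcal N}e^{\lambda x_u}\Big),\qquad\pi_x(u):=\frac{e^{\lambda x_u}}{\sum_ve^{\lambda x_v}} .
$$
The $k$th derivative of the logarithm is $\lambda^k$ times a cumulant under $\pi_x$. Hence
$$
|D^3\Theta(x)[a_1,a_2,a_3]|\le C_\chi\frac{\lambda^3}p\prod_{i=1}^3\|a_i\|_{L^3(\pi_x)}.\tag{5.1}
$$

Let $\zeta_t=(y_ts_t(u))_{u\in\mathcal N}$ and let $G^1,\dots,G^n$ be independent copies of $G$, independent of the data. Define
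$$
Y_t:=\sum_{1\le s<t-p}\zeta_s+\sum_{s>t}G^s,\qquad\Delta_t:=\sum_{\max(1,t-p)\le s<t}\zeta_s .
$$
Then $\mathrm E\Theta(\sum\zeta_t)-\mathrm E\Theta(\sum G^t)$ is the sum over $t$ of
$$
\mathrm E\Theta(Y_t+\Delta_t+\zeta_t)-\mathrm E\Theta(Y_t+\Delta_t+G^t).
$$
Expand both terms to second order at $Y_t+\Delta_t$. The linear terms have mean zero. In the quadratic terms, move the base point to $Y_t$. They then cancel, because $\zeta_t$ and $G^t$ are independent of $Y_t$ and have the same covariance.

All remainders are averages of terms $D^3\Theta(Y_t+W)[a_1,a_2,a_3]$. Here $W$ is a combination of $\Delta_t,\zeta_t,G^t$ with coefficients in $[0,1]$, each $a_i$ is one of these three vectors, and at most one $a_i$ is $\Delta_t$. Given $Y_t$, the coordinates of the three vectors are sub-Gaussian with variance factors $p$, $1$ and $1$; for $\Delta_t$ this is Azuma's inequality. By Jensen's inequality,
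$$
\pi_{Y_t+W}(u)\le\sum_v\pi_{Y_t}(u)\pi_{Y_t}(v)e^{\lambda(W_u-W_v)} .
$$
Since $\lambda^2p\to0$, the Cauchy–Schwarz inequality shows that $\mathrm E\|a\|^3_{L^3(\pi_{Y_t+W})}$ is $O(p^{3/2})$ for $a=\Delta_t$ and $O(1)$ for the other two vectors. By (5.1) and Hölder's inequality, the total error is $O(n\lambda^3p^{-1/2})=O(p/\sqrt n)\to0$.

At $x=\sum\zeta_t$, the argument of $\chi$ is within $\log|\mathcal N|/(\beta p)$ of $\max S/\sqrt{np}$, and similarly for the Gaussian sum. Letting $n\to\infty$ and then $\beta\to\infty$, we get
$$
\mathrm E\chi(\max S/\sqrt{np})-\mathrm E\chi(\max G/\sqrt p)\to0,
$$
uniformly over translates of $\chi$. As $\mathrm{Var}(\max G)\le1$, the lemma follows. □

The process $H$ is a spherical spin glass. Spin glass methods have been applied to projections of independent Gaussian data, for instance in [16]. We use the ground state formula of Chen and Sen [7, Theorem 1], in the form of [12, Theorem 2.1]. If a centred Gaussian process on $\mathcal S^{p-1}$ has covariance $\kappa(u'v)$, where $\kappa$ is a fixed polynomial with nonnegative coefficients and $\kappa(0)=0$, then its expected maximum divided by $\sqrt p$ tends to
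$$
\mathcal Q(\kappa):=\inf_\varphi\frac12\Big\{\kappa'(0)\varphi(0)+\int_0^1\Big(\kappa''\varphi+\frac1\varphi\Big)\Big\}.
$$
The infimum is over positive, continuous, nonincreasing, concave functions on $[0,1]$.

**Lemma 5.2.** *For small $\mathcal N$, $\limsup p^{-1/2}\mathrm E\max_{\mathcal N}H\le2c_*$. For each $\eta>0$, there is a small $\mathcal N$ with $\liminf p^{-1/2}\mathrm E\max_{\mathcal N}H\ge2c_*-\eta$.*

*Proof.* Let $\xi_d$ be the Taylor polynomial of $\xi$ of degree $d\ge1$. All Taylor coefficients of $\xi$ are nonnegative. We first show that $\mathcal Q(\xi_d)\to2c_*$. With $q_0=1/\sqrt2$, direct computation gives
$$
\min_{0<q\le q_0}\frac{\xi'(q)}q=\frac{\xi'(q_0)}{q_0}=\xi''(q_0)=\frac4\pi,\qquad2c_*=q_0\sqrt{\frac4\pi}+\int_{q_0}^1\sqrt{\xi''}.
$$
The function $h=(\xi'')^{-1/2}$ is decreasing and satisfies $h''/h=(3-6q^2)/\{4q^2(1-q^2)^2\}$. Hence $\varphi_*(q)=h(\max(q,q_0))$ is concave. Using $\varphi_*+\delta$ with $\delta\downarrow0$, together with $\xi_d''\le\xi''$, gives $\mathcal Q(\xi_d)\le2c_*$.

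Conversely, $\alpha_d:=\min_{0<q\le q_0}\xi_d'(q)/q$ tends to $4/\pi$. For admissible $\varphi$, two integrations by parts and $\varphi'\le0$ give
$$
\xi_d'(0)\varphi(0)+\int_0^{q_0}\xi_d''\varphi=\xi_d'(q_0)\varphi(q_0)-\int_0^{q_0}\xi_d'\varphi'\ge\alpha_d\int_0^{q_0}\varphi .
$$
By the arithmetic-geometric mean inequality, $\mathcal Q(\xi_d)\ge q_0\sqrt{\alpha_d}+\int_{q_0}^1\sqrt{\xi_d''}$, which tends to $2c_*$.

Write $H=H^d+\tilde H^d$, with independent terms of covariances $\xi_d$ and $\xi-\xi_d$. Then
$$
\mathrm E\max_{\mathcal N}H^d\le\mathrm E\max_{\mathcal N}H\le\mathrm E\max_{\mathcal S^{p-1}}H^d+\sqrt{2\{1-\xi_d(1)\}\log|\mathcal N|}.
$$
Letting $p\to\infty$ and then $d\to\infty$ proves the first claim. For the second, note that $\mathrm E(H^d_u-H^d_v)^2\le\xi_d'(1)\|u-v\|^2$. By Dudley's bound, restricting $H^d$ to a $\delta$-net of size at most $(3/\delta)^p$ lowers its expected maximum by at most $C_d\,\delta\sqrt{p\log(e/\delta)}$. Take $d$ large and then $\delta$ small. □

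*Proof of Theorem 5.1.* By (2.1), we must show that $\max S/\sqrt{np}\to2c_*$. We may assume that $\mathrm{Var}(Z_t)=1$. Put $\mu=\mathrm E[Z_t]$ and $\tilde X=X_1-\mu\mathbf 1$. We use the Sudakov–Fernique inequality with an error term (see [4]). For centred Gaussian vectors indexed by $\mathcal N$,
$$
\mathrm E(F_u-F_v)^2\le\mathrm E(F'_u-F'_v)^2+\gamma\ \text{ for all }u,v\quad\Longrightarrow\quad\mathrm E\max F\le\mathrm E\max F'+\sqrt{\gamma\log|\mathcal N|}.\tag{5.2}
$$
This follows from the usual inequality by adding independent $N(0,\gamma/2)$ variables to $F'$.

*Upper bound.* For a large fixed $R$, $P[\mathcal E_R]\to1$. Apply (2.5) with $x=p$ and $i=J-\ell$, where $\ell$ is fixed. With probability tending to one, $\max S$ exceeds its maximum over a small set by at most $C_L\sqrt{2^{-\ell}(\ell+2)np}$. As $\ell$ is arbitrary, Lemma 5.1 reduces the upper bound to
$$
\limsup p^{-1/2}\,\mathrm E\max_{\mathcal N}G\le2c_*\quad\text{for every small }\mathcal N.\tag{5.3}
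$$

Write $u=u^\sharp+u^\flat$, where $u^\sharp$ keeps the $\lceil\sqrt p\rceil$ coordinates of largest modulus, indexed by a set $I$. The coordinates of $u^\flat$ are at most $p^{-1/4}$ in modulus. Write $u^\flat=\|u^\flat\|w(u)$, with $w(u)$ a unit vector supported outside $I$. Divide $\mathcal N$ into classes on which $I$ is constant and $(\mu\mathbf 1'u,u^\sharp,\|u^\flat\|)$ stays in a cube of side $1/p$. There are $e^{o(p)}$ classes.

For each class, there are a number $\sigma\in[0,1]$ and a variable $V$, depending only on the coordinates of $\tilde X$ in $I$, such that
$$
u'X_1=V+\sigma w(u)'\tilde X+o(1)\quad\text{in }L^2 .
$$
This holds uniformly over classes and their members, and the coordinates of $\sigma w(u)$ are uniformly $o(1)$.

Take $u,v$ in one class. Let $(N_1,N_2)$ be a Gaussian pair with standard marginals and correlation $q=w(u)'w(v)$, independent of $V$. For $\eta>0$, choose a smooth function $\vartheta$ with bounded derivatives such that
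$$
\mathbb I[x_1x_2<0,\ |x_1|\ge\eta,\ |x_2|\ge\eta]\le\vartheta(x_1,x_2)\le\mathbb I[x_1x_2<0].
$$
By (2.3), $u'X_1$ and $v'X_1$ have densities bounded by $\sqrt2\,b$. Lindeberg's replacement argument, applied to $\vartheta$ conditionally on $V$, gives uniformly
$$
P[s_1(u)\ne s_1(v)]\le Cb\eta+P[(V+\sigma N_1)(V+\sigma N_2)<0]+o(1).
$$
The last event is $\{|2V+\sigma(N_1+N_2)|<\sigma|N_1-N_2|\}$. The variable $N_1+N_2$ is symmetric, unimodal and independent of $(V,N_1-N_2)$. The probability is therefore largest when $V=0$, and so is at most $\pi^{-1}\arccos q$. Letting $\eta\to0$, we obtain, uniformly,
$$
\mathrm E(G_u-G_v)^2\le\tfrac4\pi\arccos q+o(1)=\mathrm E(H_{w(u)}-H_{w(v)})^2+o(1).
$$
By (5.2) and Lemma 5.2, the expected maximum of $G$ on each class is at most $(2c_*+o(1))\sqrt p$. By Gaussian concentration, maximizing over $e^{o(p)}$ classes adds $o(\sqrt p)$. This proves (5.3).

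*Lower bound.* Fix $\eta>0$. Let $\mathcal M$ be the small set of Lemma 5.2 in the unit sphere of the hyperplane $\mathbf 1^\perp$, and let $w^*$ maximize $H$ over $\mathcal M$. For an independent uniform rotation $O$ of that hyperplane, all coordinates of $Ow^*$ are at most $p^{-1/4}$ in modulus with probability tending to one. By Fubini's theorem, the same holds for some deterministic sequence of rotations $O$.

Let $\mathcal N$ consist of the points of $O\mathcal M$ that obey this coordinate bound. The maxima of $H$ over $\mathcal M$ and over $O^{-1}\mathcal N$ agree with probability tending to one and have variances at most one. Their means thus differ by a bounded amount. Rotation invariance of $H$ gives $\liminf p^{-1/2}\mathrm E\max_{\mathcal N}H\ge2c_*-\eta$.

On $\mathcal N$ we have $u'X_1=u'\tilde X$, and the central limit theorem shows that the covariances of $G$ and $H$ differ by $o(1)$ uniformly. By (5.2) and Lemma 5.1, $\max_{\mathcal N}S\ge(2c_*-\eta-o_P(1))\sqrt{np}$. Since $\eta$ is arbitrary, the proof is complete. □

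## 6. Final comments

For a fixed causal Gaussian autoregression, two sample sizes govern autoregression depth. Once $n\gg p$, the true parameter has depth close to $1/2$ and the deepest value has a small median prediction error. The whole depth function is estimated consistently only when $n\gg p\log p$.

Several questions remain. We have not optimized the absolute constants in Sections 2 and 3. Theorem 5.1 locates the critical value of $T_n$ to first order, but gives neither its fluctuations nor a speed of convergence. We do not know whether it extends from $p^2=o(n)$ to $p=o(n)$, or what replaces $c_*$ under infinite variance. Theorem 4.1 is proved only for Gaussian innovations. Finally, we have not addressed the limit law of the deepest value for fixed $p$, which for independent regression data is given in [2].
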